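# Exact tightness of the Maurey–Jones–Barron bound via covering numbers of projections

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We study the bounded bases $G$ in a Hilbert space for which $n^{-1/2}$ is the exact order of the worst-case error of $n$-term approximation with bounded coefficients. It is necessary that the measure of noncompactness $\chi$ of $G$ be positive. Suppose that the $\varepsilon$-covering numbers of the $m$-dimensional projections of $G$ are at most $m^{D(\varepsilon)+o(1)}$. We prove that $\chi>0$ is sufficient when $\int_0^1\sqrt{D}<\infty$, and give a counterexample for every nonincreasing $D\ge1$ with divergent integral. When $\sqrt{D(\varepsilon)}\sim A/(\varepsilon\ln(1/\varepsilon))$, the best possible exponent is exactly $1/\big(2(1-e^{-\chi/(2A)})\big)$.

Two applications allow unrestricted weights. For the variation ball of the translates of any function in $L_2(\mathbb R^d)$, with or without normalized dilations, we find the exact infimum of the worst-case error over all o-minimally definable models with a given number of parameters. For perceptrons with $d\ge2$ inputs and any bounded Borel activation, the order $n^{-1/2}$ is exact if and only if $\chi>0$.

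**Keywords:**
variable-basis approximation, lower bounds, covering numbers, measure of noncompactness, neural networks.

# 1 Introduction

Functions of many variables are often approximated by combinations of $n$ elements chosen freely from a set $G$. The basic guarantee is due to Maurey (see [17]), Jones [9] and Barron [2]: in a Hilbert space, the error on the symmetric convex hull of a bounded set $G$ is $\mathcal O(n^{-1/2})$. We ask for which $G$ this order is exact.

Makovoz [15] showed that it is never exact for precompact $G$. For such bases, Kůrková and Sanguineti [11, Theorem 4.2], [13] limited the possible gain using orthogonal subsets, and Siegel and Xu [19] found the optimal exponents for Heaviside and ReLU$^k$ perceptrons. For infinite orthonormal bases the order is exact (Mhaskar and Micchelli [16], Kůrková and Sanguineti [12]). Many bases, such as the translates of a kernel on $\mathbb R^d$, are of neither kind.

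A general criterion for exactness was proposed in [11, Theorem 4.1]. It requires (1) that the covering numbers of $G$ grow polynomially and (2) that a ball in $G$-variation contain an infinite orthonormal set. These conditions cannot hold together, because (2) is equivalent to $G$ not being precompact (Proposition 2.2). Nor can (1) be omitted, as the unit ball of the space shows.

In this paper we determine what can replace (1). We cover the $m$-dimensional projections of $G$ and write $D_G(\varepsilon)$ for the degree in $m$ of their $\varepsilon$-covering numbers. For non-precompact $G$ and bounded coefficients there are three regimes.

- If $D_G$ is bounded, the order $n^{-1/2}$ is exact, with a lower bound whose constant is sharp (Theorem 4.1).
- The order remains exact if the Dudley-type integral $\int_0^1\sqrt{D_G}$ (cf. [6]) converges. No nonincreasing majorant $\Phi\geq 1$ of $D_G$ with divergent integral guarantees this (Theorem 4.2).
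- A gain in the exponent first becomes possible at the growth $D_G(\varepsilon)\asymp(\varepsilon\ln(1/\varepsilon))^{-2}$, where we compute the largest possible gain (Theorem 4.3).

These statements are optimal among growth conditions on $D_G$. We do not claim that convergence of the integral is necessary for an individual basis.

The method also applies to deep networks. Lower bounds for general parametrized families usually assume a continuous choice of parameters [3], or are expressed through the pseudo-dimension [14], which can far exceed the number of parameters. On compact smoothness classes, deep ReLU networks indeed double the classical exponent [22], [18]. We show that no such gain occurs on the variation ball of a non-precompact basis in $L_2$, for any architecture definable in an o-minimal structure. For translates and normalized dilates of a kernel on $\mathbb R^d$, the best possible improvement of the Maurey–Jones–Barron bound is a factor of exactly 2. The use of generic configurations to count parameters has a precedent in Sontag's work on shattering [20].

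Section 2 fixes notation and recalls the upper bounds. Section 3 studies covering numbers of projections. Section 4 proves the three tightness theorems, and Section 5 treats networks.

# 2 Rates of approximation and noncompactness

Throughout, $X$ is a real Hilbert space, $G\subset X$ is nonempty and bounded, and $s_G=\sup_{g\in G}\|g\|$. The unit ball in *$G$-variation* is $B_G=cl\,conv\,(G\cup-G)$. We write $span_nG$ and $conv_nG$ for the linear and the convex combinations of at most $n$ elements of $G$, and
$$\Sigma_n(G,c)=\Big\{\sum_{j=1}^nw_jg_j:\ g_j\in G,\ \sum_j|w_j|\le c\Big\}.$$
The *deviation* of $B$ from $M$ is $\delta(B,M)=\sup_{f\in B}\inf_{u\in M}\|f-u\|$. We abbreviate
$$\delta_n(G)=\delta\big(B_G,conv_n(G\cup-G)\big)\ \ge\ \delta\big(B_G,\Sigma_n(G,1)\big).$$

**Theorem 2.1** (Maurey, Jones, Barron) *For every $n$, $\delta_n(G)\le s_G/\sqrt n$. Coefficients $\pm1/n$ suffice.*

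Let $cov_\varepsilon(M)$ be the least number of closed balls of radius $\varepsilon$, centered anywhere in $X$, that cover $M$. The *Hausdorff measure of noncompactness* is $\chi(G)=\inf\{\varepsilon:cov_\varepsilon(G)<\infty\}$. It vanishes exactly when $G$ is precompact.

The next proposition collects standard facts. Part (i) is Makovoz's argument [15].

**Proposition 2.2** *(i) $\limsup_n\sqrt n\,\delta_n(G)\le\chi(G)$.*

*(ii) If $\chi(G)>0$, there are $g_i\in G$, $h\in X$, $a\ge\chi(G)$ and an orthonormal sequence $(e_i)$ orthogonal to $h$ such that $\|g_i-h-ae_i\|\to0$.*

*(iii) Some multiple of $B_G$ contains an infinite orthonormal set if and only if $\chi(G)>0$.*

**Proof.** (i) For $\varepsilon>\chi(G)$, partition $G\cup-G$ into $L$ sets, each inside a ball of radius $\varepsilon$. Write $f\in conv\,(G\cup-G)$ as a convex combination $\sum\lambda_lf_l$, where $f_l$ is the mean of a random element of the $l$-th set. For $n>L$, replace $f_l$ by the average of $\lceil\lambda_l(n-L)\rceil$ independent samples. This uses at most $n$ elements, and the expected squared error is at most $\varepsilon^2/(n-L)$.

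(ii) Every finite-dimensional subspace $V$ satisfies $\delta(G,V)\ge\chi(G)$. Choose $g_i$ at distance greater than $\chi(G)-1/i$ from $V_i=span\{g_j:j<i\}$. Along a subsequence, $g_i\to h$ weakly and $\|g_i-h\|\to a$. The distance from $h$ to $V_i$ tends to zero, so $a\ge\chi(G)$. Inductively pass to a further subsequence such that the projection of $g_i-h$ onto $span\{h,e_1,\dots,e_{i-1}\}$ tends to zero, and let $e_i$ be the normalized remainder.

(iii) If $\chi(G)=0$, then $B_G$ is compact by Mazur's theorem. Otherwise the elements $v_i=(g_{2i}-g_{2i+1})/2\in B_G$ tend weakly to zero, with norms tending to $a/\sqrt2$. Their projections onto the span of any fixed finite set of the $v_j$ tend to zero, and so eventually lie in $B_G$. Gram–Schmidt orthogonalization of a sparse enough subsequence therefore gives orthogonal elements of $2B_G$ with norms at least $a/2$. □

# 3 Estimates of covering numbers of projections

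For a nonempty bounded set $M\subset X$ and $\varepsilon>0$, define the *covering degree*
$$D_M(\varepsilon)=\limsup_{m\to\infty}\frac{\ln\sup_P cov_\varepsilon(PM)}{\ln m}\in[0,\infty],$$
where $P$ ranges over the orthogonal projections of rank at most $m$. It is nonincreasing in $\varepsilon$ and vanishes for $\varepsilon\ge s_M$.

The first lemma lists elementary properties. Part (ii) is the counterpart of [11, Lemma 3.2].

**Lemma 3.1** *(i) If each point of $M$ is within $\varepsilon'$ of a point of $M'$, then $D_M(\varepsilon+\varepsilon')\le D_{M'}(\varepsilon)$.*

*(ii) $D_{\Sigma_n(G,c)}(2c\varepsilon)\le nD_G(\varepsilon)$.*

*(iii) An orthonormal set has covering degree at most 1.*

**Proof.** (i) Projections do not increase distances.

(ii) Replace the coefficient vector by a point of a $(c\varepsilon/s_G)$-net in the $\ell_1^n$-ball of radius $c$, and each $Pg_j$ by a center of an $\varepsilon$-cover of $PG$. The error is at most $2c\varepsilon$, and the size of the coefficient net does not depend on $m$.

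(iii) As $\sum_i\|Pe_i\|^2\le m$, at most $m/\varepsilon^2$ of the points $Pe_i$ have norm greater than $\varepsilon$. □

For a finite or square-summable sequence $x$, let $x_1^*\ge x_2^*\ge\dots$ be its absolute values in decreasing order, padded with zeros. Then
$$E_k(x)=\Big(\sum_{i>k}(x_i^*)^2\Big)^{1/2}$$
is the distance from $x$ to the sequences with at most $k$ nonzero entries. The extremal examples of Section 4 have the form
$$G[t]=\{x\in\ell_2:\ \|x\|_1\le1,\ E_k(x)\le t_k\text{ for all }k\ge1\},\qquad t_k\in[0,\infty].$$
This set contains 0 and the standard basis. It is stable under permuting coordinates, changing their signs and decreasing their absolute values.

**Lemma 3.2** *For $G=G[t]$, the ball $B_G$ is the unit ball of $\ell_1$, $\chi(G)=1$, and $D_G(\varepsilon)\le k$ whenever $\varepsilon>t_k$.*

**Proof.** The first two claims hold because $G$ lies between the standard basis and the $\ell_1$-ball. Each element of $G$ is within $t_k$ of a point of $\Sigma_k(\{e_i\},1)$, so Lemma 3.1 gives the third. □

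The third lemma is the main tool. In suitably chosen coordinates, some element of $B_G$ is flat, while all elements of a set of small covering degree are nearly sparse.

**Lemma 3.3** *Let $\chi(G)>0$, let $M\subset X$ be nonempty and bounded, and let $\mathcal E$ be a finite set of positive numbers. For every positive integer $N$ and every $\eta>0$ there are $f\in B_G$, $a\ge\chi(G)$ and a linear map $T:X\to\ell_2^N$ of norm one such that*

*(i) $\|Tf-\frac aN(1,\dots,1)\|_2\le\eta$;*

*(ii) $E_k(Tu)\le\varepsilon+\eta$ whenever $u\in M$, $\varepsilon\in\mathcal E$ and $D_M(\varepsilon)<k+1$.*

**Proof.** Use Proposition 2.2(ii), discarding initial terms so that $\|g_i-h-ae_i\|\le\eta$ for all $i$. Let $S$ be a uniformly random $N$-element subset of $\{1,\dots,m\}$, and set
$$f=\frac1N\sum_{i\in S}g_i,\qquad Tu=(\langle u,e_i\rangle)_{i\in S}.$$
Then (i) holds for every $S$.

Fix $\varepsilon\in\mathcal E$ with $D_M(\varepsilon)<\infty$. It suffices to treat $k=\lfloor D_M(\varepsilon)\rfloor$. Let $P$ project onto $span\{e_1,\dots,e_m\}$. Then $PM$ is covered by $o(m^{k+1})$ balls of radius $\varepsilon$ whose centers $z$ satisfy $\|z\|\le s_M+\varepsilon$. Each set
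$$I_z=\{i\le m:|\langle z,e_i\rangle|>\eta/\sqrt N\}$$
has at most $L=N(s_M+\varepsilon)^2/\eta^2$ elements. So $S$ contains $k+1$ elements of $I_z$ with probability at most $(LN/m)^{k+1}$.

The sum of these probabilities over all centers and all $\varepsilon$ under consideration tends to zero as $m\to\infty$. Choose $S$ for which none of the events occurs. Then $E_k(Tz)\le\eta$ for every center $z$. Since $Tu=TPu$ is within $\varepsilon$ of some $Tz$, (ii) follows. □

The last lemma turns near sparsity of the basis functions into a lower bound.

**Lemma 3.4** *Let $f$ and $T$ be as in Lemma 3.3. Suppose that $nK\le N$ and that $\sum_{i>K}(Tg)_i^*\le\nu$ for all $g\in G$. Then*
$$\delta(B_G,\Sigma_n(G,c))\ge\frac{\chi(G)(1-nK/N)-c\nu}{\sqrt N}-\eta .$$

**Proof.** Given $u=\sum w_jg_j\in\Sigma_n(G,c)$, delete the positions of the $K$ largest entries, in absolute value, of each $Tg_j$. On the remaining positions, $Tu$ has $\ell_1$-norm at most $c\nu$, and $\frac aN(1,\dots,1)$ has $\ell_1$-norm at least $a(1-nK/N)$. Apply the Cauchy–Schwarz inequality and Lemma 3.3(i). □

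# 4 Exact tightness of the bound $\mathcal O(n^{-1/2})$

We begin with bounded covering degree.

**Theorem 4.1** *Let $p$ be a positive integer, and let every nonempty bounded subset of $M\subset X$ have covering degree at most $p$ for all $\varepsilon$. Then*
$$\delta(B_G,M)\ge\frac{\chi(G)}{2\sqrt p}.$$
*In particular, if $D_G\le q$ for a positive integer $q$, then for all $n$ and all $c>0$,*
$$\delta(B_G,\Sigma_n(G,c))\ge\frac{\chi(G)}{2\sqrt{qn}}.\tag{4.1}$$
*For each $q$ there is such a $G$ with $\chi(G)=1$ and equality in (4.1) for all $n$ and all $c\ge1$.*

**Proof.** Assume $\chi(G)>0$. Elements of norm greater than $2s_G$ are at distance at least $s_G\ge\chi(G)$ from $B_G$, so we may assume that $M$ is bounded. Apply Lemma 3.3 with $N=2p$ and $\mathcal E=\{\eta\}$. For $u\in M$,
$$\|f-u\|\ge E_p(Tf)-E_p(Tu)\ge\frac{a\sqrt p}{2p}-3\eta .$$
Let $\eta\to0$. Lemma 3.1(ii) then gives (4.1).

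For equality take $G[t]$ with $t_k=\infty$ for $k<q$ and $t_k=0$ for $k\ge q$. The set $\Sigma_n(G,1)$ contains every vector of the $\ell_1$-ball with at most $k=qn$ nonzero entries. On this ball, $E_k(x)^2\le x_k^*(1-kx_k^*)\le1/(4k)$. □

The next theorem says exactly how fast the degree may be allowed to grow.

**Theorem 4.2** *(i) Suppose that $\chi(G)>0$ and $\int_0^1\sqrt{D_G(\varepsilon)}\,d\varepsilon<\infty$. Then for every $c>0$ there is $\kappa>0$ such that*
$$\delta(B_G,\Sigma_n(G,c))\ge\kappa\,n^{-1/2}\quad\text{for all }n.$$
*In particular, $\delta_n(G)\asymp n^{-1/2}$.*

*(ii) Let $\Phi:(0,1]\to[1,\infty)$ be nonincreasing with $\int_0^1\sqrt{\Phi(\varepsilon)}\,d\varepsilon=\infty$. Then there is a subset $G$ of the unit ball of $\ell_2$, containing an orthonormal basis, such that $D_G\le\Phi$ on $(0,1]$ and $\delta_n(G)=o(n^{-1/2})$.*

The proof relates the integral to the series $\sum E_k(x)/\sqrt k$ in Stechkin's criterion for absolute convergence [21].

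**Proof.** (i) Put $\chi=\chi(G)$ and $t_k=\inf\{\varepsilon>0:D_G(\varepsilon)<k+1\}$. Then
$$\sum_{k\ge0}t_k\big(\sqrt{k+1}-\sqrt k\big)=\int_0^\infty\sqrt{\lfloor D_G(\varepsilon)\rfloor}\,d\varepsilon<\infty.\tag{4.2}$$
So there is $L\ge1$ with $2c\sum_{k\ge L}t_k/\sqrt k\le\chi/4$.

Apply Lemma 3.3 with $M=G$, $N=4Ln$ and $\mathcal E=\{t_k+\eta:k\le N\}$. For $g\in G$ and $1\le k\le N$, the vector $x=Tg$ satisfies
$$x_{2k+1}^*\le x_{2k}^*\le\frac{E_k(x)}{\sqrt k}\le\frac{t_k+2\eta}{\sqrt k}.$$
Hence $\sum_{i>2L}x_i^*\le\chi/(4c)+4\eta N$. Use Lemma 3.4 with $K=2L$ and let $\eta\to0$. This gives the lower bound $\chi/(8\sqrt{Ln})$.

(ii) Let $G=G[t]$, where $t_k=\frac12\sup\{\varepsilon\in(0,1]:\Phi(\varepsilon)\ge k+1\}$. For $k=\lfloor\Phi(\varepsilon)\rfloor$ we have $t_k\le\varepsilon/2$, so $D_G\le\Phi$ by Lemma 3.2. The sequence $t_k$ is nonincreasing and tends to zero. The identity in (4.2), applied to $\Phi$, gives $\sum t_k/\sqrt k=\infty$. By condensation, $\sum_j2^jt_{4^{j+1}}=\infty$.

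*An element of $G$ with full mass and small norm.* Put $b_j=t_{4^{j+1}}-t_{4^{j+2}}$. Let $y$ consist of consecutive blocks $j=0,1,\dots$, where block $j$ has $4^j$ entries equal to $2^{-j}b_j$. For $4^j\le k<4^{j+1}$, deleting the blocks before the $j$-th gives
$$E_k(y)\le\sum_{l\ge j}b_l=t_{4^{j+1}}\le t_k.$$
In particular $y\in\ell_2$. However,
$$2\|y\|_1=\sum_l2^{l+1}b_l\ge\sum_j2^j\sum_{l\ge j}b_l=\infty .$$
Fix $\eta\in(0,1)$. Scaling down a distant finite segment of $y$, we obtain a nonnegative $v=(v_1,\dots,v_s,0,\dots)\in G$ with $\|v\|_1=1$ and $\|v\|_2\le\eta$.

*Systematic sampling.* Let $\|x\|_1\le1$ and $\|x\|_\infty\le1/s$. Place disjoint half-open arcs of lengths $|x_i|$ on $\mathbb R/\mathbb Z$. Let $\psi$ equal $\operatorname{sgn}(x_i)e_i$ on the $i$-th arc and 0 off the arcs. For $U$ uniform on the circle, set
$$\xi=\sum_{l=1}^sv_l\,\psi(U+l/s).$$
No arc contains two of these points, so $\xi\in G$ and $\|\xi\|_2\le\eta$. Also $\mathbb E\xi=x$. Averaging $r$ independent copies shows that $x$ is within $\eta/\sqrt r$ of $conv_rG$.

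*A general $f\in B_G$.* The set $H=\{i:|f_i|>\eta/s\}$ has at most $s/\eta$ elements. With $\lambda=1-\sum_{i\in H}|f_i|$, write $f$ as the convex combination
$$f=\sum_{i\in H}|f_i|\operatorname{sgn}(f_i)e_i+\lambda x,\qquad\|x\|_1\le1.$$
We approximate $x$ by $n-|H|$ elements. If $\lambda\ge\eta$, then $\|x\|_\infty\le1/s$ and we use the preceding paragraph. If $\lambda<\eta$, we use Theorem 2.1. In both cases the error for $f$ is at most $\eta/\sqrt{n-s/\eta}$ when $n>s/\eta$. Thus $\limsup\sqrt n\,\delta_n(G)\le\eta$, and $\eta$ was arbitrary. □

We now determine when the exponent itself can be improved, and by how much. Set
$$\alpha(z)=\frac1{2\,(1-e^{-1/(2z)})}\quad(z>0),\qquad\alpha(0)=\frac12 .$$
This function is continuous and strictly increasing.

**Theorem 4.3** *Let $A(G)=\limsup_{\varepsilon\to0}\varepsilon\ln(1/\varepsilon)\sqrt{D_G(\varepsilon)}$.*

*(i) If $\chi(G)>0$ and $A(G)<\infty$, then $\delta_n(G)\ge n^{-\alpha(A(G)/\chi(G))-o(1)}$.*

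*(ii) For every $A>0$ there is a bounded $G\subset\ell_2$ with $\chi(G)=1$, $A(G)=A$ and $\delta_n(G)=n^{-\alpha(A)+o(1)}$.*

**Proof.** For $k\ge2$ put $\theta_k=2/(\sqrt k\ln k)$. For every $B>0$,
$$B\theta_k\,\ln\frac1{B\theta_k}\,\sqrt k\to B\qquad(k\to\infty).\tag{4.3}$$

(i) Let $\chi=\chi(G)$. Fix $B>B'>A(G)$ and $\beta>2\alpha(B/\chi)$. The last inequality means that $\beta>1$ and
$$2B\ln\frac\beta{\beta-1}<\chi.\tag{4.4}$$
For large $n$ let $N=\lceil n^\beta\rceil$ and $K=\lfloor N/(n\ln n)\rfloor$. By (4.3), $D_G(B'\theta_k)<k+1$ for all $k\ge K$. Lemma 3.3, with $M=G$ and a sufficiently small $\eta\le1/N$, gives $T$ such that each $x=Tg$, $g\in G$, satisfies
$$E_k(x)\le B\theta_k\qquad(K\le k\le N).$$

Put $w_i=i\ln i/(2B)$, so that $w_{k+1}-w_k\le(\ln k+2)/(2B)$. Summation by parts yields
$$\sum_{K<i\le N}w_i(x_i^*)^2=w_KE_K(x)^2+\sum_{k=K}^{N-1}(w_{k+1}-w_k)E_k(x)^2\le2B\ln\frac{\ln N}{\ln K}+\mathcal O\Big(\frac1{\ln K}\Big).$$
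Also $\sum_{K<i\le N}1/w_i\le2B\ln(\ln N/\ln K)$. Since $2x_i^*\le w_i(x_i^*)^2+1/w_i$, we get, uniformly in $g$,
$$\sum_{i>K}x_i^*\le2B\ln\frac\beta{\beta-1}+o(1).$$
As $nK/N\to0$, Lemma 3.4 and (4.4) give $\delta_n(G)\ge\kappa n^{-\beta/2}$ for some $\kappa>0$ and all large $n$. The number $\beta/2$ can be taken arbitrarily close to $\alpha(A(G)/\chi)$.

(ii) Let $G=G[t]$ with $t_1=\infty$ and $t_k=A\theta_k$ for $k\ge2$. Lemma 3.2 and (4.3) give $\chi(G)=1$ and $A(G)\le A$. In view of (i), it remains to prove $\delta_n(G)\le n^{-\alpha(A)+o(1)}$, which also forces $A(G)=A$.

Fix $1<\beta<2\alpha(A)$. We can then choose $\rho$ with $1<\rho<2A\ln\frac\beta{\beta-1}$.

*Claim.* Let $x\ge0$ with $\|x\|_1=1$ have $N$ nonzero entries, whose ratios are at most $\rho$. Then $x$ is a convex combination of at most $CN^{1/\beta}$ elements of $G$, where $C$ depends only on $A,\beta,\rho$.

For bounded $N$ use the standard basis. For large $N$ put $J=\lceil N^{1/\beta}\rceil$ and $K=\lfloor N/J\rfloor$. Split the support into $J$ groups of size $K$ or $K+1$. Let $x^{(j)}$ be the restriction of $x$ to group $j$, with indices taken modulo $J$. Define
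$$a_l=\frac1{l\ln(l(K+1))},\qquad\Lambda=\sum_{l=1}^Ja_l,\qquad y_j=\sum_{l=1}^Ja_lx^{(j+l)} .$$
The $y_j$ are nonnegative and sum to $\Lambda x$. Hence $x$ is a convex combination of the $J$ vectors $y_j/\|y_j\|_1$. We check that these lie in $G$.

Comparison with an integral gives
$$\Lambda\ge\ln\frac{\ln(J(K+1))}{\ln(K+1)}=\ln\frac\beta{\beta-1}+o(1).$$
If $x_{\min}$ is the least nonzero entry of $x$, then $\|y_j\|_1\ge x_{\min}K\Lambda$. List the nonzero entries of $y_j/\|y_j\|_1$ group by group, in the order $l=1,\dots,J$. The $i$-th entry belongs to a group with $l(K+1)\ge i$. For $i\ge2$ and large $N$ it is therefore at most
$$\frac{\rho a_l}{K\Lambda}\le\frac{\rho(K+1)}{K\Lambda}\cdot\frac1{i\ln i}\le\frac{2A}{i\ln i}.$$
Summing squares over $i>k$ gives $E_k(y_j/\|y_j\|_1)\le A\theta_k$ for $k\ge2$. This proves the claim.

Now let $f\in B_G$; by symmetry assume $f\ge0$. For $R\ge2$, discard the entries smaller than $1/R$, at a cost of at most $R^{-1/2}$. At most $R$ entries remain. They split into $\mathcal O(\ln R)$ classes, within each of which the ratios are at most $\rho$. Apply the claim to each normalized class and give the unused weight to $0\in G$. This uses $\mathcal O(R^{1/\beta}\ln R)$ elements, so $\delta_n(G)=\mathcal O\big((n/\ln n)^{-\beta/2}\big)$. Let $\beta\to2\alpha(A)$. □

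Thus the exponent $1/2$ cannot be improved for any non-precompact $G$ with $D_G(\varepsilon)=o\big((\varepsilon\ln(1/\varepsilon))^{-2}\big)$, and here $o$ cannot be replaced by $\mathcal O$.

# 5 Application to neural networks

We first bound the covering degree by a combinatorial quantity. The proof combines Dudley's sampling argument [7] with a change of density, which removes the need for an envelope function.

**Proposition 5.1** *Let $M$ be a nonempty set of measurable functions that is bounded in $L_2(\mu)$. Suppose that, for every $s$ and all pairs $(x_1,t_1),\dots,(x_s,t_s)$, there are at most $Cs^p$ distinct vectors $(\mathbf 1[u(x_i)>t_i])_{i\le s}$ with $u\in M$. Then $D_M\le p$.*

**Proof.** Assume $s_M>0$. Let $P$ project onto the span of orthonormal functions $e_1,\dots,e_r$, where $1\le r\le m$, and put $w=(\sum e_i^2)^{1/2}$. Then $\int w^2d\mu=r$, and $\|Pv\|\le\int|v|w\,d\mu$ for all $v\in L_2(\mu)$.

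Let $R=s_M^2/\varepsilon$, and let $\bar u$ be $u$ clipped to $[-Rw,Rw]$. For $u\in M$,
$$\int|u-\bar u|w\,d\mu\le\int_{|u|>Rw}|u|w\,d\mu\le\varepsilon.$$
Suppose that $u_1,\dots,u_L\in M$, $L\ge2$, have projections more than $3\varepsilon$ apart. Then $\int|\bar u_i-\bar u_j|w\,d\mu>\varepsilon$ for $i\ne j$.

Draw $x$ with density $w^2/r$, and then $t$ uniformly from $[-Rw(x),Rw(x)]$. With probability at least $\varepsilon/(2Rm)$, exactly one of $u_i(x),u_j(x)$ exceeds $t$. By a union bound, some $s=\lceil(4Rm/\varepsilon)\ln L\rceil$ pairs $(x,t)$ distinguish all the $u_i$. Thus $L\le C'(m\ln L)^p$, with $C'$ independent of $P$ and $m$. It follows that $D_M(3\varepsilon)\le p$. □

By a *model with $p$ parameters* we mean the set of square-integrable members of a family $\{F(a,\cdot):a\in\Theta\}$, where $\Theta\subset\mathbb R^p$ and $F:\Theta\times\mathbb R^d\to\mathbb R$ are definable in an o-minimal expansion of the real field [4]. This covers every feedforward architecture with $p$ weights built from piecewise polynomial, logistic, tanh or Gaussian units [5], [10]. Neither the depth nor the size of the weights is restricted. A finite union of models with $p$ parameters, in the same structure, is again such a model: map the parameter sets into disjoint cubes.

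We use the following facts. The first three are in [4].

- **(F1)** The members of a definable family have a bounded number of connected components.
- **(F2)** A point can be chosen definably from each nonempty member of a definable family.
- **(F3)** Dimension is not increased by definable maps or by closure. A definable subset of $\mathbb R^r$ has empty interior exactly when its dimension is less than $r$. Boundaries of definable sets have empty interior.
- **(F4)** A definable family of sets with $p$ parameters cuts out $\mathcal O(s^p)$ subsets from any $s$ points (Karpinski–Macintyre, Wilkie, Johnson–Laskowski; see [1, Theorem 1.1]).

Applying (F4) to subgraphs, and then Proposition 5.1 and Theorem 4.1, gives the following.

**Corollary 5.2** *Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb R^d$ and let $G\subset L_2(\mu)$ be bounded. Every model $M$ with $p\ge1$ parameters satisfies $\delta(B_G,M)\ge\chi(G)/(2\sqrt p)$. If $G$ is itself contained in a model with $p$ parameters, then*
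$$\delta(B_G,span_nG)\ge\frac{\chi(G)}{2\sqrt{(p+1)n}}.$$

For kernel units we can find the exact optimum in every dimension. We need a counting lemma going back to Vitushkin (see [23]). An *$s$-grid* in $\mathbb R^r$ is a product of $r$ bounded intervals, each cut into $s$ subintervals of arbitrary positive lengths.

**Lemma 5.3** *For every definable family of closed subsets of $\mathbb R^r$ with empty interior, there is $C$ such that each member meets at most $Cs^{r-1}$ open cells of any $s$-grid.*

**Proof.** Let $Z$ be a member. Translate the grid slightly so that no vertex lies in $Z$, while every open cell that met $Z$ still does. In each such cell take a closed face of least dimension that meets $Z$, possibly the cell itself. This face has positive dimension, and $Z$ misses its relative boundary. Its relative interior therefore contains a connected component of the intersection of $Z$ with its affine hull. There are at most $2^r(s+1)^{r-1}$ such hulls, each giving a bounded number of components by (F1). Each face belongs to at most $2^r$ cells. □

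Let $\Gamma$ be the group of maps $\gamma(x)=y+\lambda x$ of $\mathbb R^d$, either with $\lambda=1$ or with arbitrary $\lambda>0$. Its dimension is $q=d$ or $q=d+1$, respectively. It acts unitarily and strongly continuously on $L_2(\mathbb R^d)$ by
$$U_\gamma\phi(x)=\lambda^{-d/2}\phi\big((x-y)/\lambda\big).$$
All products $\langle U_\gamma\phi,\psi\rangle$ tend to zero as $\gamma$ leaves compact sets. This is immediate for bounded functions of compact support, and follows in general by density.

**Theorem 5.4** *Let $\phi\in L_2(\mathbb R^d)$ have norm one, and let $G=\{U_\gamma\phi:\gamma\in\Gamma\}$. For every integer $p\ge q$,*
$$\inf_M\delta(B_G,M)=\frac1{2\sqrt{\lfloor p/q\rfloor}},$$
*where the infimum is over all models with $p$ parameters.*

**Proof.** Put $k=\lfloor p/q\rfloor$ and fix a small $\eta>0$.

*Upper bound.* Choose a compact $K\subset\Gamma$ outside which $|\langle U_\gamma\phi,\phi\rangle|\le\eta$. It suffices to treat finite sums $f=\sum w_jU_{\gamma_j}\phi$ with $\sum|w_j|\le1$. Give $\gamma_j$ the mass $|w_j|$. Remove the terms lying in a translate $z_1K$ of largest mass, and repeat until $k$ translates have been removed.

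Let $b$ be the mass removed in the last step. The remainder $f'$ has total mass at most $1-kb$, and mass at most $b$ in every translate of $K$. Expanding the square gives
$$\|f'\|^2\le b(1-kb)+\eta\le\frac1{4k}+\eta .$$
The removed part is $\sum_{l\le k}U_{z_l}\psi_l$, with each $\psi_l$ in the compact set $cl\,conv\{\pm U_\gamma\phi:\gamma\in K\}$. Approximate this set within $\eta/k$ by a finite set $\Psi$ of step functions. The sums $\sum_{l\le k}U_{z_l}\psi_l$ with $z_l\in\Gamma$ and $\psi_l\in\Psi$ form a finite union of semialgebraic models with $kq\le p$ parameters. The deviation of $B_G$ from this union is at most $\sqrt{1/(4k)+\eta}+\eta$.

*Lower bound.* Let $M$ be a model with $p$ parameters, and write $u_a=F(a,\cdot)$. Members of norm greater than 2 are at distance at least 1 from $B_G$, so only those with $\|u_a\|\le2$ matter.

*Step 1: a large correlation has a definable witness.* Choose a cube $Q$ with $\|\phi\mathbf 1_{\mathbb R^d\setminus Q}\|\le\eta/8$, and $\tau>0$ with $\tau\int_Q|\phi|\le\eta/4$. Suppose that $\|u_a\|\le2$ and $|\langle u_a,U_\gamma\phi\rangle|>\eta$. Then the set
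$$W=\{x\in Q:|U_\gamma^{-1}u_a(x)|\ge\tau\}$$
satisfies $\|\phi\mathbf 1_W\|>\eta/4$. So its volume is bounded below by a positive constant independent of $a$ and $\gamma$.

The boundaries of these sets belong to a definable family. By Lemma 5.3 there is a fixed uniform grid on $Q$ in which the open cells meeting $\partial W$ always have total volume below that constant. Hence $W$ contains an open cell. In other words, $\gamma$ belongs to
$$H_a=\{\gamma\in\Gamma:\ |U_\gamma^{-1}u_a|\ge\tau\text{ on some open cell of this grid}\},$$
and the sets $H_a$ form a definable family.

*Step 2: $H_a$ has boundedly many clusters.* Let $b_0$ be $\tau$ times the volume of a cell. Then $\langle|u_a|,U_\gamma\mathbf 1_Q\rangle\ge b_0$ for $\gamma\in H_a$. Choose a compact semialgebraic set $K=K^{-1}$, containing the identity, outside which
$$\langle U_\gamma\mathbf 1_Q,\mathbf 1_Q\rangle\le b_0^2/8\quad\text{and}\quad|\langle U_\gamma\phi,\phi\rangle|\le\eta.$$
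Suppose that $\|u_a\|\le2$ and that $z_1,\dots,z_r\in H_a$ satisfy $z_i^{-1}z_j\notin K$ for $i\ne j$. Pairing $|u_a|$ with $\sum U_{z_i}\mathbf 1_Q$ gives $(rb_0)^2\le4(r|Q|+r^2b_0^2/8)$. Thus $r\le L=\lceil8|Q|/b_0^2\rceil$.

A maximal such family shows that $H_a\subset z_1K\cup\dots\cup z_LK$ for some $z_1,\dots,z_L$. The set $\Theta'$ of all $a$ for which such a cover exists is definable. By (F2), the centers can be chosen as definable functions $z_l(a)$ on $\Theta'$.

*Step 3: a generic configuration.* Let $N=2k$. Let $Z\subset\Gamma^N$ consist of the tuples that have two equal components, or have $k+1$ components in $\{z_1(a),\dots,z_L(a)\}$ for some $a\in\Theta'$. Since $p<(k+1)q$, (F3) gives
$$\dim Z\le\max\{(N-1)q,\ p+(N-k-1)q\}<Nq.$$

Choose $R>1$ such that $|y|_\infty<R$ and $1/R<\lambda<R$ on $K$. Form an $s$-grid in $\Gamma^N$ with intervals of length $2R^{2s}$ on each translation axis and, if dilations are present, with cuts at $1,R^2,\dots,R^{2s}$ on each dilation axis. By Lemma 5.3, applied to the closure of $Z$, some open cell misses $Z$ when $s$ is large. Let $(\gamma_1,\dots,\gamma_N)$ be its center, taking geometric means on the dilation axes. The group law $(y,\lambda)(y',\lambda')=(y+\lambda y',\lambda\lambda')$ shows that $\gamma_1K\times\dots\times\gamma_NK$ lies in this cell.

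Consequently the sets $\gamma_iK$ are disjoint, and for each $a\in\Theta'$ at most $k$ of the $\gamma_i$ belong to $H_a$. Put $\phi_i=U_{\gamma_i}\phi$ and $f=\frac1N\sum\phi_i\in B_G$. Then $|\langle\phi_i,\phi_j\rangle|\le\eta$ for $i\ne j$. If $\|u_a\|\le2$, Step 1 gives $k$ indices with $|\langle u_a,\phi_i\rangle|\le\eta$. Pairing $f-u_a$ with the sum of these $\phi_i$ yields
$$\|f-u_a\|\ge\frac{1/2-2k\eta}{\sqrt{k+k^2\eta}}.$$
Letting $\eta\to0$ in both bounds completes the proof. □

Theorem 2.1 achieves the error $1/\sqrt n$ with $nq$ real parameters and $n$ signs. Theorem 5.4 shows that the best any definable architecture can do with $nq$ parameters is to halve this bound.

Finally, we consider perceptrons, for which no covering or definability assumption is needed. For a bounded Borel function $\sigma$, let
$$P_d(\sigma)=\{x\mapsto\sigma(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}\subset L_2([0,1]^d).$$

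**Theorem 5.5** *Let $d\ge2$ and $G=P_d(\sigma)$, where $\sigma$ is bounded and Borel. Then*
$$\frac{\chi(G)}{2\sqrt n}\le\delta(B_G,span_nG)\le\delta_n(G)\le\frac{\chi(G)+o(1)}{\sqrt n}.$$

**Proof.** Only the first inequality needs proof, and we may assume $\chi(G)>0$. Take $g_i,h,a$ from Proposition 2.2(ii). Write $g_i(x)=h_i(\omega_i\cdot x)$, where $|\omega_i|=1$ and $h_i(t)=\sigma(\lambda_it+b_i)$ on $I=[-\sqrt d,\sqrt d]$. Pass to a subsequence such that $\omega_i\to\omega$ and, weak$^*$ in $L_\infty(I)$,
$$h_i\to h_\infty,\qquad r_i^2\to\zeta,\qquad\text{where }r_i=h_i-h_\infty.$$

For integrable $\psi$ on the cube, the density of the image of $\psi\,dx$ under $x\mapsto\theta\cdot x$ depends continuously in $L_1$ on the unit vector $\theta$. This holds because rotations act continuously on $L_1(\mathbb R^d)$. Denote the density for $\psi=1$ by $\rho_\theta$. It follows that $h(x)=h_\infty(\omega\cdot x)$ and
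$$a^2=\lim\|g_i\|^2-\|h\|^2=\int\zeta\rho_\omega.$$

We use an instance of the localization principle for oscillating sequences (cf. [8]). Let $(u_i)$ be bounded in $L_2$, with each $u_i$ a sum of $n$ bounded ridge functions whose unit directions $\xi_{i,l}$ converge to $\xi_l$. If the unit vector $\theta$ is parallel to no $\xi_l$, then
$$\langle u_i,r_i(\theta\cdot x)\rangle\to0.\tag{5.1}$$
To see this, choose for large $i$ uniformly bounded vectors $v_{i,l}\perp\xi_{i,l}$ with $v_{i,l}\cdot\theta=1$. The operator $\mathcal D_i=\prod_l(v_{i,l}\cdot\nabla)$ annihilates $u_i$ in the sense of distributions. Let $R_i$ be the $n$-fold integral of $r_i$ from the left end of $I$. By the Arzelà–Ascoli theorem, $R_i,\dots,R_i^{(n-1)}$ tend uniformly to zero. So for smooth $\psi$ supported inside the open cube,
$$0=\big\langle u_i,\mathcal D_i\big(\psi R_i(\theta\cdot x)\big)\big\rangle=\langle u_i,\psi\,r_i(\theta\cdot x)\rangle+o(1).$$
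As the $r_i$ are uniformly bounded, letting $\psi\to1$ in $L_2$ proves (5.1).

Let $0<\eta<a$. Since $d\ge2$, there are pairwise nonparallel unit vectors $\theta_1,\dots,\theta_{2n}$ with $\int\zeta\rho_{\theta_j}\ge(a-\eta)^2$. Put
$$f_i=\frac1{2n}\sum_{j=1}^{2n}h_i(\theta_j\cdot x)\in B_G,$$
and choose $u_i\in span_nG$ with $\|f_i-u_i\|\le\delta(B_G,span_nG)+1/i$. Along a subsequence the $n$ directions of $u_i$ converge. Select a set $J$ of $n$ indices $j$ for which $\theta_j$ is parallel to none of the limits, and put
$$z_i=\sum_{j\in J}r_i(\theta_j\cdot x),\qquad V=\sum_{j\in J}\int\zeta\rho_{\theta_j}.$$
Apply (5.1) to $u_i$, and also to the single ridge functions in the cross terms. This gives $\|z_i\|^2\to V$ and $\langle f_i-u_i,z_i\rangle\to V/(2n)$. Therefore
$$\delta(B_G,span_nG)\ge\frac{\sqrt V}{2n}\ge\frac{a-\eta}{2\sqrt n}.$$
Let $\eta\to0$. □

For these perceptrons, then, condition (2) of [11, Theorem 4.1] is by itself necessary and sufficient for the order $n^{-1/2}$ to be exact. Both cases occur among sigmoidal activations in the sense of [11]. The Heaviside function gives a precompact basis. If it is changed to $\sin(1/t)$ on $(0,1)$, the basis contains the functions $\sin(k/(x_1+1))$, $k\ge3$. These tend weakly to zero with norms tending to $1/\sqrt2$, so $\chi(G)>0$.
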